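\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{Theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}_T}
\newcommand{\Eup}{\mathcal{E}_T^{\mathrm{up}}}
\newcommand{\bv}{\mathbf{v}}

\begin{document}

\title{Sparsification Reduces the Worst-Case Bias of Lazy Aggregation: Tight Bounds for Predictable Uploads and Homogeneous Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the SASG algorithm, each of $M$ workers uploads $k$ of $d$ coordinates with error feedback, and the server applies each message up to $D$ times. We show that smaller messages can make this method more accurate. Suppose that the workers share an $L$-smooth expected loss with initial gap $\Delta$, that each gradient coordinate has variance at most $\sigma^2/d$, and that upload decisions do not depend on the fresh sample. For every such upload rule and a suitable learning rate, the average squared gradient norm over $T\gtrsim d/k$ iterations is $\mathcal{O}(dL\Delta/(kT)+k\sigma^2/d)$, with constants depending only on $D$. We prove a matching lower bound for SASG's own rule and every constant learning rate. It requires $D\ge2$, $k>M$, a positive first trigger weight, $L$ large relative to the weights, and $L\Delta$ large relative to $k\sigma^2/d$. In this regime, the method has the $T^{-1/2}$ rate of SGD exactly when $k/d$ is of order $T^{-1/2}$, and it has no linear speedup in $M$. A further example shows that the gain can disappear when the upload decision depends on the fresh sample. Testing on the previously uploaded sample restores it.
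\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{arge} models are commonly trained by $M$ workers that jointly solve
\begin{equation}
\min_{\omega\in\mathbb{R}^d}F(\omega):=\frac1M\sum_{m=1}^M F_m(\omega),
\end{equation}
where $F_m(\omega):=\E_{\xi\sim\mathcal{D}_m}[f_m(\omega;\xi)]$ is smooth and possibly nonconvex. With stochastic gradient descent (SGD), every worker sends $d$ numbers to a server at every iteration, and this traffic can dominate the training time.

Sparsification shortens the messages: a worker sends $k$ coordinates and keeps the rest in an error memory \cite{stich18}. Lazy aggregation makes them rarer: a worker may stay silent, and the server then reuses its last message \cite{lag,lasg}. Deng et al.\ \cite{sasg} combined the two techniques in SASG. They state an $\mathcal{O}(T^{-1/2})$ rate for every $k$. Their Remark 2 concludes that a larger $k$ helps convergence and that $k$ cannot affect the rate.

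However, the number of times a message is reused can depend on the noise in that message. This biases the update, and sparsification changes the noise that a message carries. We therefore ask: \emph{how does the worst-case accuracy of lazy aggregation depend on the message size?}

Write $\delta=k/d$. Under the conditions given below, the optimally tuned error is of order
\begin{equation}\label{eq:law}
\frac{L\Delta}{\delta T}+\delta\sigma^2 .
\end{equation}
Messages can thus be too long as well as too short.

\smallskip
\noindent\textbf{Contributions.}
We call an upload rule \emph{predictable} if its decision does not depend on the fresh sample. SASG's rule is predictable under additive noise, and a simple variant of it is always predictable. Let $D\ge2$ be the maximum delay.
\begin{itemize}
\item For every predictable rule and homogeneous objectives ($F_m=F$), the limiting error per upload is at most $\frac{D-1}{2}V_k$. Here $V_k$ bounds the total variance of any $k$ coordinates. We prove a finite-time version that needs no gradient bound and allows bounded heterogeneity (Theorem \ref{thm:upper}).
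\item For SASG's rule with $k>M$, a positive first weight, and sufficiently large $L$ and $L\Delta$, the error can stay arbitrarily close to $\frac{(D-1)^2}{4D}V_k$ forever (Theorem \ref{thm:floor}). This is within a factor of four of the upper bound. A second lower bound (Theorem \ref{thm:steps}) then yields \eqref{eq:law} for evenly spread noise and $T\gtrsim1/\delta$.
\item Predictability cannot be dropped. For one worker and every $k$, there is a smooth instance on which the original rule has error at least $\sigma^2/10$ for all small learning rates (Theorem \ref{thm:fresh}). The predictable variant has limiting error $\mathcal{O}(\delta\sigma^2)$ on the same instance.
\end{itemize}

\noindent\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean norm and $y^-:=\max\{-y,0\}$. The letter $C$ denotes constants that depend only on $D$ and may change from line to line.

\section{Related work}

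\subsection{Communication bit reduction}
Error feedback makes biased compressors convergent \cite{stich18,karimireddy}. For one worker without skipping, Stich and Karimireddy \cite{framework} obtain the rate $\mathcal{O}(L\Delta/(\delta T)+\sigma\sqrt{L\Delta/T})$. See \cite{thomsen} for recent tight analyses. These works treat compression as a cost. Our residual estimate adapts their standard recursion.

Lin et al.\ \cite{dgc} observed that accumulating unsent coordinates resembles using a larger batch. This is the intuition behind our upper bound. The difficulty is that top-$k$ decides when each batch ends by looking at its contents.

The term $L\Delta/(\delta T)$ is known to be necessary for a worst-case random compressor \cite{huang}, and the recent lower bounds of \cite{tyurin} concern indices chosen independently of the function. Theorem \ref{thm:steps} treats top-$k$ itself. Its proof applies, coordinate by coordinate, the familiar resisting oracle that always returns the same derivative (see, e.g., \cite{chewi}).

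\subsection{Communication round reduction}
LAG \cite{lag} reuses exact gradients. LASG \cite{lasg} and CADA \cite{cada} reuse stochastic ones, and SASG with $k=d$ is the method LASG-WK2. Other designs avoid the bias studied here. CLAG \cite{threepc} combines skipping and compression for exact gradients, LENA \cite{lena} corrects for reuse through the error memory, and CSGD \cite{csgd} lets the batch size grow.

It is well known that weights correlated with the noise can prevent convergence, as in the counterexample for Adam \cite{reddi}. It is also known that momentum controls such a bias in normalized SGD \cite{cutkosky}. Our counterexamples use the same mechanism as \cite{reddi}. To our knowledge, no earlier work shows that sparsification reduces the bias of gradient reuse, or determines its dependence on $k$.

\section{Algorithm and motivation}

\subsection{Motivation and challenges}
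Suppose that a scalar gradient equals $+1$ with probability $D/(D+1)$ and $-1$ otherwise. If negative messages are applied $D$ times and positive ones once, the expected update is zero, although the mean gradient is positive. With dense messages, this can happen in all $d$ coordinates at once.

With error feedback, the value waiting in a coordinate behaves like a random walk that drifts in the correct direction. Its expected excursion in the wrong direction is bounded, however long it waits. The walk restarts only when the coordinate is sent, and each upload restarts $k$ walks. Hence the harm per upload should scale with $k$. A proof must handle the adaptive restart times and the movement of the model while coordinates wait.

\subsection{SASG method}
For $1\le k\le d$, the operator $\mathcal{T}_k$ \emph{selects} the $k$ coordinates of largest magnitude and zeroes the others. Ties are broken by index. Worker $m$ has a residual $e_m^t$, a cached message $p_m^t$, and a counter $\tau_m^t$. Initially $\omega^0=e_m^0=p_m^0=0$ and $\tau_m^0=D$.

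At iteration $t$, every worker draws an independent sample $\xi_m^t\sim\mathcal{D}_m$. Let $G_m^t:=\nabla f_m(\omega^t;\xi_m^t)$. An \emph{upload rule} chooses a set $\mathcal{M}^t$ that contains every worker with $\tau_m^t=D$. Each $m\in\mathcal{M}^t$ sets $\tau_m^{t+1}=1$ and
\begin{equation*}
p_m^{t+1}=\mathcal{T}_k(e_m^t+\gamma G_m^t),\quad
e_m^{t+1}=e_m^t+\gamma G_m^t-p_m^{t+1}.
\end{equation*}
The other workers keep $p_m$ and $e_m$ and increase $\tau_m$ by one. The server computes
\begin{equation}
\omega^{t+1}=\omega^t-\frac1M\sum_{m=1}^Mp_m^{t+1}.
\end{equation}
Every message is therefore applied between $1$ and $D$ times.

In \cite{sasg}, a worker with $\tau=\tau_m^t<D$ uploads if and only if
\begin{multline}\label{eq:rule}
\|\nabla f_m(\omega^t;\xi_m^t)-\nabla f_m(\omega^{t-\tau};\xi_m^t)\|^2\\
>\frac1{M^2}\sum_{j=1}^D\alpha_j\|\omega^{t+1-j}-\omega^{t-j}\|^2,
\end{multline}
where $\alpha_j\ge0$ and $\omega^s:=0$ for $s<0$. The \emph{cached-sample rule} is \eqref{eq:rule} with $\xi_m^t$ replaced by $\xi_m^{t-\tau}$.

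We measure the error per iteration, as in \cite{sasg}, and per upload:
\begin{align*}
\Err&:=\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\omega^t)\|^2,\\
\Eup&:=\frac{\sum_{t<T}\E\big[|\mathcal{M}^t|\,\|\nabla F(\omega^t)\|^2\big]}{\sum_{t<T}\E|\mathcal{M}^t|}.
\end{align*}

\section{Theoretical analysis}
We first write the update as a weighted sum of accumulated gradients (Lemma \ref{lem:rep}). We then bound the effect of the weights (Lemma \ref{lem:cycle}) and the movement of the model (Lemma \ref{lem:move}). Lemma \ref{lem:ruin} is used in the counterexamples. All proofs are in Section \ref{sec:proofs}.

\subsection{Assumptions}
\begin{assumption}[Smoothness]\label{as:smooth}
Every $\nabla f_m(\cdot;\xi)$ is $L$-Lipschitz, and $F(0)-\inf F\le\Delta$.
\end{assumption}

\begin{assumption}[Noise and heterogeneity]\label{as:noise}
For all $\omega$ and $m$, we have $\E\nabla f_m(\omega;\xi)=\nabla F_m(\omega)$, $\|\nabla F_m(\omega)-\nabla F(\omega)\|\le\zeta$, and
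\begin{equation*}
\sum_{i\in\mathcal{S}}\operatorname{Var}\big(\partial_if_m(\omega;\xi)\big)\le V_k
\quad\text{whenever }|\mathcal{S}|=k .
\end{equation*}
\end{assumption}

Averaging over $\mathcal{S}$ shows that the total variance is at most $V_k/\delta$. We call the noise \emph{evenly spread} if every coordinate has variance at most $\sigma^2/d$. In that case we take $V_k=\delta\sigma^2$. The coordinates may be arbitrarily correlated.

\begin{assumption}[Predictability]\label{as:pred}
The set $\mathcal{M}^t$ is $\mathcal{F}_t$-measurable, where $\mathcal{F}_t$ is generated by the samples drawn before iteration $t$.
\end{assumption}

A predictable rule may inspect all cached messages and may be adversarial. The cached-sample rule is always predictable. Rule \eqref{eq:rule} is predictable whenever its left side does not depend on the sample, for example when $f_m(\omega;\xi)=F_m(\omega)+\langle\xi,\omega\rangle$.

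\subsection{Technical lemmas}
Lemmas \ref{lem:rep}--\ref{lem:move} use Assumptions \ref{as:smooth}--\ref{as:pred} and the following setting. Fix $0<\eta\le1/(2D)$, let $W:=\lceil1/(\eta\delta)\rceil$, and suppose that
\begin{equation}\label{eq:window}
\gamma LW\le\eta,\qquad T\ge W.
\end{equation}
Split the iterations into \emph{epochs} $[t_\ell,t_{\ell+1})$, $0\le\ell<K$, with $t_0=0$, $t_K=T$, and lengths between $W$ and $2W$. Define
\begin{equation*}
\mu_\ell:=\nabla F(\omega^{t_\ell}),\qquad
X_\ell:=\max_{t_\ell\le t\le t_{\ell+1}}\|\omega^t-\omega^{t_\ell}\|,
\end{equation*}
and $b_m^t:=p_m^t+e_m^t$.

For a fixed worker and epoch we drop the indices $m$ and $\ell$, and a subscript $i$ denotes a coordinate. The number $U$ of the worker's uploads in the epoch satisfies $W/(2D)\le U\le2W$. For $s$ in the epoch, we decompose
\begin{equation}\label{eq:split}
\begin{split}
G^s&=\mu+Z^s+r^s,\qquad \|r^s\|\le\zeta+LX,\\
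Z^s&:=\nabla f_m(\omega^{t_\ell};\xi_m^s)-\nabla F_m(\omega^{t_\ell}).
\end{split}
\end{equation}
Given $\mathcal{F}_{t_\ell}$, the vectors $Z^s$, $s\ge t_\ell$, are i.i.d.\ and centered.

\begin{definition}
List the worker's upload times in the epoch, and cut the list after each upload that selects coordinate $i$. The pieces are the \emph{cycles} of $i$, and $\mathcal{I}_i$ is their collection. If $i$ is selected $N_i$ times, there are $N_i+1$ cycles. The last one is unfinished and may be empty. For $I\in\mathcal{I}_i$, put $Z_{I,i}:=\sum_{s\in I}Z_i^s$.
\end{definition}

\begin{lemma}\label{lem:rep}
Let $S^t:=\sum_{s=t_\ell}^{t-1}p^{s+1}$ for $t_\ell\le t\le t_{\ell+1}$. Each coordinate has the form
\begin{equation*}
S_i^t=w_ib_i^{t_\ell}+\gamma\sum_{I\in\mathcal{I}_i}n_{I,i}\sum_{s\in I}G_i^s
\end{equation*}
with $w_i,n_{I,i}\in[0,D]$. For $t=t_{\ell+1}$, the number $S_i^t+e_i^t$ has the same form with every $n_{I,i}\in[1,D]$.
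\end{lemma}

The next lemma is where $V_k$ replaces the total variance.

\begin{lemma}\label{lem:cycle}
Let $y_{I,i}:=\mu_i^2|I|+\mu_iZ_{I,i}$ and $Y_i:=\sum_{I\in\mathcal{I}_i}|Z_{I,i}|$. Conditionally on $\mathcal{F}_{t_\ell}$,
\begin{align}
\E\sum_{i}\sum_{I\in\mathcal{I}_i}y_{I,i}&=\|\mu\|^2\,\E U,\label{eq:wald}\\
\E\sum_{i}\sum_{I\in\mathcal{I}_i}y_{I,i}^-&\le\frac12\Big(\E U+\frac1\delta\Big)V_k,\label{eq:neg}\\
\E\|Y\|^2&\le49W^2V_k.\label{eq:var}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:move}
Define
\begin{gather*}
P:=\sum_{\ell<K}\big(\E\|\mu_\ell\|^2+V_k+\zeta^2\big),\\
Q:=\sum_{\ell<K}\E X_\ell^2,\qquad
R:=\max_m\sum_{\ell\le K}\E\|b_m^{t_\ell}\|^2 .
\end{gather*}
If $\eta$ is small enough in terms of $D$, then
\begin{equation*}
\sqrt Q\le C\gamma W\sqrt P,\qquad \sqrt R\le C\eta\gamma W\sqrt P .
\end{equation*}
\end{lemma}

The last lemma is a standard ruin estimate.

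\begin{lemma}\label{lem:ruin}
Let $(\chi_j)$ be adapted, with $|\chi_j|\le B$ and conditional means at least $\nu>0$. For $x>0$, the probability that some partial sum is at most $-x$ is at most $\exp(-\nu x/B^2)$.
\end{lemma}

\subsection{Main results}
\begin{Theorem}[Upper bound]\label{thm:upper}
For $D\ge2$ and $\varepsilon\in(0,1]$, there is $c=c(D,\varepsilon)>0$ with the following property. Under Assumptions \ref{as:smooth}--\ref{as:pred}, if $\gamma\le c\delta/L$ and $T\ge1/(c\delta)$, then
\begin{align}
\Eup&\le\frac{2D\Delta}{\gamma T}+\Big(\frac{D-1}2+\varepsilon\Big)V_k+\frac{\zeta^2}c,\label{eq:up1}\\
\Err&\le\frac1c\Big(\frac{\Delta}{\gamma T}+V_k+\zeta^2\Big).\label{eq:up2}
\end{align}
\end{Theorem}

Let $\mathcal{P}=\mathcal{P}(L,\Delta,\sigma)$ be the class of instances that satisfy Assumptions \ref{as:smooth} and \ref{as:noise} with $\zeta=0$ and evenly spread noise, and on which rule \eqref{eq:rule} is predictable.

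\begin{Theorem}[Cost of long messages]\label{thm:floor}
Fix $M\ge1$, $D\ge2$, weights with $\alpha_1>0$, and $\varepsilon\in(0,1)$. There are $L_0$ and $C_0$, depending only on these data, such that the following holds. Let $M<k\le d$, $\sigma>0$, $L\ge L_0$, and $L\Delta\ge C_0\delta\sigma^2$. For every $\gamma>0$, there is an instance in $\mathcal{P}$ on which SASG with rule \eqref{eq:rule} satisfies
\begin{equation*}
\min\{\Err,\Eup\}\ge(1-\varepsilon)\frac{(D-1)^2}{4D}\,\delta\sigma^2
\quad\text{for all }T.
\end{equation*}
One instance, with convex $F$ and bounded stochastic gradients, works for all $\gamma\le2/L$.
\end{Theorem}

\begin{Theorem}[Cost of short messages]\label{thm:steps}
For all $L,\Delta,\gamma>0$, all $M,D,T$, all $k\le d$, and all weights, there is a noiseless instance in $\mathcal{P}$ on which SASG with rule \eqref{eq:rule} satisfies
\begin{equation*}
\|\nabla F(\omega^t)\|^2=\frac{L\Delta}{1+\delta T}\quad\text{for all }t<T.
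\end{equation*}
\end{Theorem}

\begin{corollary}[Tight rate]\label{cor:rate}
Fix $M\ge1$, $D\ge2$, and weights with $\alpha_1>0$. There are $L_0$ and $C_0$, depending only on these data, such that if $M<k\le d$, $\sigma>0$, $L\ge L_0$, $L\Delta\ge C_0\delta\sigma^2$, and $T\ge C_0/\delta$, then SASG with rule \eqref{eq:rule} satisfies
\begin{equation*}
\inf_{\gamma>0}\ \sup_{\mathcal{P}}\ \Err=\Theta\Big(\frac{L\Delta}{\delta T}+\delta\sigma^2\Big).
\end{equation*}
The constants in $\Theta$ depend only on $D$.
\end{corollary}

\begin{remark}
Let $\delta_*:=\sqrt{L\Delta/(\sigma^2T)}$. The rate in Corollary \ref{cor:rate} equals
\begin{equation*}
\Big(\frac{\delta}{\delta_*}+\frac{\delta_*}{\delta}\Big)\,\sigma\sqrt{\frac{L\Delta}{T}} .
\end{equation*}
Within the range of the corollary, SASG matches single-worker SGD if and only if $\delta=\Theta(\delta_*)$, and no $k$ in that range gives a speedup in $M$. For fixed $L\ge L_0$, $\Delta$, and $\sigma$, the choice $k=\lceil\delta_*d\rceil$ lies in the range once $T$ is large and $d>M/\delta_*$.
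\end{remark}

\begin{remark}
The instance for $\gamma\le2/L$ in Theorem \ref{thm:floor} satisfies Assumptions 1--3 of \cite{sasg}. Hence the $\mathcal{O}(T^{-1/2})$ bound stated there fails for any given weights with $\alpha_1>0$, once $k>M$ and $L$ is large. The proof of Lemma 3 in \cite{sasg} treats the noise in a cached gradient as centered, although the event that it is still cached depends on that noise.

Some relation between $L$ and the weights is necessary for a counterexample. If every $\alpha_j\ge DM^2L^2$, then \eqref{eq:rule} never holds. In that case SASG is ordinary error feedback with one step of size $D\gamma$ every $D$ iterations.
\end{remark}

\begin{Theorem}[Predictability is needed]\label{thm:fresh}
Let $M=1$. For all $D\ge2$, $k\le d$, $\sigma>0$, and all weights, there is an instance with evenly spread noise and bounded stochastic gradients on which SASG with rule \eqref{eq:rule} has $\Err\ge\sigma^2/10$ for all sufficiently small $\gamma$ and all $T$. It satisfies Assumption \ref{as:smooth} with some finite $\Delta$ and with $L$ depending on $d$, $k$, and the weights.
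\end{Theorem}

\begin{remark}
Theorem \ref{thm:upper} applies to the cached-sample rule on this instance and gives $\Err=\mathcal{O}(\Delta/(\gamma T)+\delta\sigma^2)$ for small $\gamma$ and large $T$. Changing the test sample thus lowers the limiting error by a factor of order at least $d/k$. It needs no extra communication.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:rep}}
Selecting coordinate $i$ empties its residual. The message that ends a cycle $I$ therefore carries $\gamma\sum_{s\in I}G_i^s$ in that coordinate, plus $e_i^{t_\ell}$ if $I$ is the first cycle. This message is applied at most $D$ times, and at least once before $t_{\ell+1}$. The corresponding amount for the unfinished cycle is $e_i^{t_{\ell+1}}$, so adding the final residual gives that cycle weight one.

The old message $p^{t_\ell}$ is applied at most $D-1$ more times. Since $p^{t_\ell}$ and $e^{t_\ell}$ have disjoint supports, together they contribute $w_ib_i^{t_\ell}$ with $w_i\in[0,D]$.

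\subsection{Proof of Lemma \ref{lem:cycle}}
Condition on $\mathcal{F}_{t_\ell}$ and let $\sigma_i^2:=\operatorname{Var}(Z_i^s)$. Each upload selects $k$ coordinates, so on every sample path
\begin{equation}\label{eq:count}
\sum_i\sigma_i^2(N_i+1)\le(U+1/\delta)V_k .
\end{equation}

The sum in \eqref{eq:wald} equals $U\|\mu\|^2$ plus the sum of $\langle\mu,Z^s\rangle$ over the upload times. The latter has mean zero by Assumption \ref{as:pred}.

For \eqref{eq:neg} we use Kingman's inequality \cite{kingman}: if $x_1,x_2,\dots$ are i.i.d.\ with mean $\bar x>0$ and finite variance $v$, then
\begin{equation*}
\E\sup_{n\ge0}\,(x_1+\dots+x_n)^-\le\frac{v}{2\bar x}.
\end{equation*}
Coordinates with $\mu_i=0$ contribute nothing, so fix $i$ with $\mu_i\ne0$. Its first cycle starts at $t_\ell$, and each later cycle starts one iteration after a selection. These are stopping times, and the event $\{N_i\ge j-1\}$ that the $j$-th cycle exists is known when it starts.

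Continue the algorithm indefinitely. By Assumption \ref{as:pred}, the variables $\mu_i^2+\mu_iZ_i^s$ at the successive uploads from the start of a cycle are i.i.d.\ and independent of the past. Their mean is $\mu_i^2$ and their variance is $\mu_i^2\sigma_i^2$. The number $y_{I,i}$ is one of their partial sums, so the conditional mean of $y_{I,i}^-$ is at most $\sigma_i^2/2$. Summing over $j$ gives $\frac12\sigma_i^2\,\E(N_i+1)$. Now \eqref{eq:count} yields \eqref{eq:neg}.

For \eqref{eq:var}, fix $i$ with $\sigma_i>0$ and put
\begin{equation*}
a_j:=\sigma_i\sqrt{W/j},\qquad H_j(z):=\sqrt{z^2+a_j^2}\ge|z| .
\end{equation*}
During the $j$-th cycle, apply $H_j$ to the running sum $z$ of the $Z_i^s$. Its initial value is $a_j$. Both $j$ and $z$, and whether $s$ is an upload time, are $\mathcal{F}_s$-measurable. At an upload, Jensen's inequality gives
\begin{equation*}
\E[H_j(z+Z_i^s)\,|\,\mathcal{F}_s]\le\sqrt{z^2+a_j^2+\sigma_i^2}\le H_j(z)+\frac{\sigma_i^2}{2a_j}.
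\end{equation*}
The conditional variance of this increment is at most $\sigma_i^2$, because $H_j$ is $1$-Lipschitz. Let $\Gamma_i$ be the sum of the centered increments over the epoch. Then $\E\Gamma_i^2\le2W\sigma_i^2$. Since $a_j$ decreases and $U\le2W$,
\begin{equation*}
Y_i\le\sum_{j=1}^{N_i+1}a_j+\frac{W\sigma_i^2}{a_{N_i+1}}+\Gamma_i
\le3\sigma_i\sqrt{W(N_i+1)}+\Gamma_i .
\end{equation*}
By \eqref{eq:count} and $1/\delta\le W$, the first term has norm at most $3\sqrt3\,W\sqrt{V_k}$ as a vector indexed by $i$. Also $\sum_i\E\Gamma_i^2\le2W^2V_k$. Minkowski's inequality and $3\sqrt3+\sqrt2<7$ give \eqref{eq:var}.

\subsection{Proof of Lemma \ref{lem:move}}
All second moments are finite, by induction on $t$. Fix a worker. Since $p^t=\mathcal{T}_k(b^t)$, we have $\|e^t\|^2\le(1-\delta)\|b^t\|^2$. At an upload, $b^{t+1}=e^t+\gamma G^t$. Predictability and Young's inequality give
\begin{equation*}
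\E[\|b^{t+1}\|^2\,|\,\mathcal{F}_t]\le(1-\delta/2)\|b^t\|^2+\Xi^t,
\end{equation*}
where $\Xi^t:=\gamma^2\delta^{-1}(2\|\nabla F_m(\omega^t)\|^2+V_k)$.

Let $\rho:=1-\delta/(2D)$ and $\Psi^t:=\rho^{\tau^t}\|b^t\|^2$. Because $\rho^D\ge1-\delta/2\ge1/2$, we have $\|b^t\|^2\le2\Psi^t$, and both uploads and skips satisfy
\begin{equation*}
\E[\Psi^{t+1}\,|\,\mathcal{F}_t]\le\rho\Psi^t+\Xi^t .
\end{equation*}
Unroll this from $\Psi^0=0$ and sum over the epoch boundaries. Since $\rho^W\le1/2$, the terms $\Xi^t$ of any one epoch receive total weight at most $(1-\rho)^{-1}(1-\rho^W)^{-1}\le4D/\delta$. In epoch $\ell$, we have $\|\nabla F_m(\omega^t)\|\le\|\mu_\ell\|+\zeta+LX_\ell$. Hence $R\le C\gamma^2\delta^{-2}(P+L^2Q)$, and $1/\delta\le\eta W$ gives
\begin{equation}\label{eq:R}
\sqrt R\le C\eta\gamma W\big(\sqrt P+L\sqrt Q\big).
\end{equation}

Lemma \ref{lem:rep} and \eqref{eq:split} imply, throughout an epoch,
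\begin{equation*}
\|S^t\|\le D\big(\|b^{t_\ell}\|+\gamma\|Y\|+2\gamma W(\|\mu\|+\zeta+LX)\big).
\end{equation*}
The displacement $\omega^{t_\ell}-\omega^t$ is the average of $S^t$ over the workers. By \eqref{eq:var} and Minkowski's inequality,
\begin{equation*}
\sqrt Q\le D\sqrt R+C\gamma W\big(\sqrt P+L\sqrt Q\big).
\end{equation*}
Insert \eqref{eq:R}. Since $\gamma WL\le\eta$, the terms in $\sqrt Q$ on the right can be absorbed when $\eta$ is small. This proves the first claim, and \eqref{eq:R} then proves the second.

\subsection{Proof of Lemma \ref{lem:ruin}}
Let $\vartheta=\nu/B^2$, so that $|\vartheta\chi_j|\le1$. The inequality $e^{-z}\le1-z+z^2$ for $|z|\le1$ shows that $\exp(-\vartheta\sum_{j\le n}\chi_j)$ is a nonnegative supermartingale. The maximal inequality gives the claim.

\subsection{Proof of Theorem \ref{thm:upper}}
We choose $\eta$ at the end. Condition \eqref{eq:window} holds if $c\le\eta^2/2$.

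Fix an epoch and a worker. For $n\in[1,D]$, we have $ny\ge y-(D-1)y^-$. The second part of Lemma \ref{lem:rep} and \eqref{eq:split} therefore give
\begin{multline*}
\langle\mu,S^{t_{\ell+1}}\rangle\ge\gamma\sum_i\sum_{I\in\mathcal{I}_i}\big(y_{I,i}-(D-1)y_{I,i}^-\big)\\
-\|\mu\|\big(\|b^{t_{\ell+1}}\|+D\|b^{t_\ell}\|+\gamma DU(\zeta+LX)\big).
\end{multline*}
By smoothness,
\begin{equation*}
\frac1M\sum_m\langle\mu_\ell,S_m^{t_{\ell+1}}\rangle\le F(\omega^{t_\ell})-F(\omega^{t_{\ell+1}})+\frac L2X_\ell^2 .
\end{equation*}
Let $u_t:=|\mathcal{M}^t|/M$, and define
\begin{equation*}
\mathcal{N}:=\E\sum_{t<T}u_t,\qquad
\mathcal{H}:=\E\sum_{\ell<K}\ \sum_{t=t_\ell}^{t_{\ell+1}-1}u_t\|\mu_\ell\|^2 .
\end{equation*}
Take expectations, use \eqref{eq:wald} and \eqref{eq:neg}, and sum over the epochs. By the Cauchy--Schwarz inequality,
\begin{align*}
\gamma\mathcal{H}\le{}&\Delta+\gamma\frac{D-1}2\Big(\mathcal{N}+\frac K\delta\Big)V_k+\gamma D\zeta\sqrt{\mathcal{N}\mathcal{H}}\\
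&+(D+1)\sqrt{PR}+2\gamma DWL\sqrt{PQ}+\frac L2Q .
\end{align*}
By Lemma \ref{lem:move} and \eqref{eq:window}, the last line is at most $C\eta\gamma WP$. Also $KV_k/\delta\le\eta WP$. Since $U\ge W/(2D)$,
\begin{equation}\label{eq:WP}
WP\le2D\big(\mathcal{H}+\mathcal{N}(V_k+\zeta^2)\big).
\end{equation}
Using $D\zeta\sqrt{\mathcal{N}\mathcal{H}}\le\eta\mathcal{H}+D^2\zeta^2\mathcal{N}/\eta$, we obtain
\begin{equation}\label{eq:H}
(1-C\eta)\frac{\mathcal{H}}{\mathcal{N}}\le\frac\Delta{\gamma\mathcal{N}}+\Big(\frac{D-1}2+C\eta\Big)V_k+\frac{C\zeta^2}\eta .
\end{equation}

Consider a sum of the terms $\|\mu_\ell\|^2$ over all iterations, with weights in $[0,1]$. Replacing $\mu_\ell$ by $\nabla F(\omega^t)$ increases its expectation by at most
\begin{equation*}
2W\big(2L\sqrt{PQ}+L^2Q\big)\le C\eta WP .
\end{equation*}
Hence $\mathcal{N}\Eup\le\mathcal{H}+C\eta WP$ and $T\Err\le CWP$. Combine these with \eqref{eq:WP}, \eqref{eq:H}, and $T/D\le\mathcal{N}\le T$. Taking first $\eta$ and then $c$ small in terms of $D$ and $\varepsilon$ proves \eqref{eq:up1} and \eqref{eq:up2}.

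\subsection{Proof of Theorem \ref{thm:floor}}
Each worker gets a private direction with curvature. Its downhill messages move along that direction and trigger a new upload. Its uphill messages barely move along it and are reused.

\emph{Parameters.}
Let $\bv_0$ have entries $k^{-1/2}$ in the first $k$ coordinates. For $1\le m\le M<k$, let $\bv_m$ have entries $\sqrt{2/k}\cos(\pi m(i-\frac12)/k)$ there. All other entries are zero. These vectors are orthonormal.

For $0<\kappa\le1/(4M)$, define $J>0$ and $\bar\beta$ by
\begin{equation*}
J^2\Big(\frac{4D}{(D+1)^2}+4\kappa^2\Big)=\delta\sigma^2,\quad
\bar\beta=\frac{D(1-\kappa)-1}{D+1}J .
\end{equation*}
Choose $\kappa=\kappa(M,D,\varepsilon)$ so small that
\begin{equation}\label{eq:slope}
\bar\beta^2\ge\Big(1-\frac\varepsilon2\Big)\frac{(D-1)^2}{4D}\,\delta\sigma^2 .
\end{equation}
With $A:=\sum_j\alpha_j$, set
\begin{gather*}
\lambda=\frac{8D\sqrt A}{\kappa^2},\quad
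a=\frac{\sqrt{\alpha_1}\,\kappa J}{\lambda DM},\quad
L_0=\frac{2D\lambda^2}{\sqrt{\alpha_1}},\\
C_1=D+\frac{3D^2}\kappa\log\frac{2MD}\varepsilon,\quad
C_0=D(2C_1+1),
\end{gather*}
and $x_0=2C_1J/L$. Note that $a\le\kappa J$ and $\lambda\le L_0$.

\emph{Large learning rates.}
If $\gamma>2/L$, give every worker the loss $\frac L2(\omega_1-\sqrt{2\Delta/L})^2$. The workers act identically. Applying a message $n\ge1$ times multiplies the gradient by $1-n\gamma L$, which has magnitude at least one. So $\|\nabla F(\omega^t)\|^2\ge2L\Delta\ge D\delta\sigma^2$ for all $t$, which suffices. From now on, $\gamma\le2/L$.

\emph{The instance.}
A sample is a triple $(\beta,z,\varsigma)$. With probability $1/(D+1)$ it is \emph{uphill}: $\beta=-J$ and $z=0$. Otherwise it is \emph{downhill}: $\beta=(1-\kappa)J$ and $z$ is uniform on $[-\kappa J,\kappa J]$. The sign $\varsigma=\pm1$ is uniform and independent of $(\beta,z)$. Thus $\E\beta=\bar\beta$.

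Let $h'$ be a triangular wave with range $[-a,a]$ and slopes $\pm\lambda$. Let $\phi'(x)$ be $\bar\beta+L(x+x_0)$ clipped to $[0,\bar\beta]$. Writing $x=\langle\bv_0,\omega\rangle$ and $y_m=\langle\bv_m,\omega\rangle$, define
\begin{equation*}
f_m(\omega;\xi)=\phi(x)+(\beta-\bar\beta)x+zy_m+\varsigma h(y_m).
\end{equation*}
These losses are $L$-smooth and have bounded gradients, and $F_m=F=\phi(x)$ is convex. Since $\bar\beta\le J$ and $J^2\le D\delta\sigma^2$, the initial gap is
\begin{equation*}
\bar\beta x_0+\bar\beta^2/(2L)\le C_0\delta\sigma^2/L\le\Delta .
\end{equation*}
The variables $\beta,z,\varsigma$ are uncorrelated, and $\operatorname{Var}\beta\le4DJ^2/(D+1)^2$. So each gradient coordinate has variance at most
\begin{equation*}
\big(\operatorname{Var}\beta+2\kappa^2J^2+2a^2\big)/k\le\sigma^2/d .
\end{equation*}
A gradient difference on one sample depends on that sample only through the sign of its $\bv_m$ component. Its norm is therefore independent of the sample, and the instance lies in $\mathcal{P}$. All gradients are supported on the first $k$ coordinates, so all residuals vanish.

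\emph{Reuse counts.}
We analyze the run in which $\phi'\equiv\bar\beta$. It agrees with the true run as long as $x\ge-x_0$. Every stochastic gradient now has $\bv_0$ component $\beta$ and norm at most $2J$. Only worker $m$ moves $y_m$.

If $n_+$ cached messages are downhill and $n_-$ are uphill, their values of $\beta$ sum to $(n_+-n_--\kappa n_+)J$. This has magnitude at least $\kappa J$, because $n_++n_-=M$ and $\kappa M\le1/4$. So for $t\ge1$, the square root $\theta_t$ of the right side of \eqref{eq:rule} satisfies
\begin{equation}\label{eq:theta}
\frac{\sqrt{\alpha_1}\,\gamma\kappa J}{M^2}\le\theta_t\le\bar\theta:=\frac{2\gamma J\sqrt A}{M}.
\end{equation}

While an uphill message is cached, $y_m$ moves by at most $D\gamma a/M$. The gradient then changes by at most $\lambda D\gamma a/M$, which equals the left side of \eqref{eq:theta}. Hence this message is applied exactly $D$ times.

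After a downhill upload at time $t$, the point $y_m^{t+1}$ is uniform on an interval of length $2\gamma\kappa J/M$, given $\mathcal{F}_t$ and $\varsigma$. Since $\gamma\le2/L_0$, this length is at most $2a/\lambda$, the length of a monotone piece of $h'$. So the interval is covered by two such pieces. Call the message \emph{good} if $|h'(y_m^{t+1})-h'(y_m^t)|>\bar\theta$. A good message is applied exactly once. The conditional probability that a downhill message is not good is at most
\begin{equation*}
\frac{4\bar\theta/\lambda}{2\gamma\kappa J/M}=\frac{4\sqrt A}{\kappa\lambda}=\frac\kappa{2D}.
\end{equation*}

\emph{Uphill drift.}
For the $j$-th message of a worker, let $\chi_j=DJ$ if it is uphill, $\chi_j=-(1-\kappa)J$ if it is downhill and good, and $\chi_j=-DJ$ otherwise. The message contributes at least $\gamma\chi_j/M$ to $x$ in total. Given the past at its upload time, the mean of $\chi_j$ is at least
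\begin{equation*}
\frac{DJ}{D+1}\Big(1-(1-\kappa)-\frac\kappa2\Big)\ge\frac{\kappa J}3 .
\end{equation*}
Apply Lemma \ref{lem:ruin} with $B=DJ$ and take a union bound over the workers. With probability at least $1-\varepsilon/(2D)$, all partial sums of all workers exceed $-(C_1-D)J$. A partly applied message contributes at least $-\gamma DJ/M$. On this event, $x^t\ge-\gamma C_1J\ge-x_0$ for all $t$. The true run then has $\|\nabla F(\omega^t)\|=\bar\beta$ forever.

Finally, $\sum_{t<T}|\mathcal{M}^t|$ always lies between $MT/D$ and $MT$. The exceptional event thus carries at most a fraction $\varepsilon/2$ of its expectation. Both errors are at least $(1-\varepsilon/2)\bar\beta^2$, and \eqref{eq:slope} completes the proof.

\subsection{Proof of Theorem \ref{thm:steps}}
Let $g:=\sqrt{L\Delta/(d+kT)}$. Run the method while answering every gradient query with $(g,\dots,g)$. The workers act identically, so each iteration changes at most $k$ coordinates. The sets $\mathcal{X}_i:=\{\omega_i^t:t<T\}$ therefore satisfy $\sum_i|\mathcal{X}_i|\le d+kT$.

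Give every worker the loss $F(\omega)=\sum_i\phi_i(\omega_i)$, where
\begin{equation*}
\phi_i'(x)=\max\{0,\ g-L\operatorname{dist}(x,\mathcal{X}_i)\}.
\end{equation*}
This function is $L$-smooth. Since $\int_{\mathbb{R}}\phi_i'\le|\mathcal{X}_i|g^2/L$, we have $\sup F-\inf F\le\Delta$. Its gradient equals $(g,\dots,g)$ at every $\omega^t$ with $t<T$, and the method queries no other points. So it generates the same run, and $\|\nabla F(\omega^t)\|^2=dg^2=L\Delta/(1+\delta T)$.

\subsection{Proof of Corollary \ref{cor:rate}}
Take $L_0$ and $C_0$ from Theorem \ref{thm:floor} with $\varepsilon=1/2$. Increase $C_0$ to at least $1/c$, where $c=c(D,1)$ is from Theorem \ref{thm:upper}. The upper bound is \eqref{eq:up2} with $\gamma=c\delta/L$. For every $\gamma$, Theorems \ref{thm:floor} and \ref{thm:steps} show that the supremum is at least $\max\{\delta\sigma^2/16,\ L\Delta/(2\delta T)\}$.

\subsection{Proof of Theorem \ref{thm:fresh}}
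\emph{The instance.}
Let $\bv=d^{-1/2}(1,\dots,1)$ and $x=\langle\bv,\omega\rangle$. Choose $\lambda>8\sqrt{Ad}/\delta$, where $A=\sum_j\alpha_j$. Let $h'$ be a centered triangular wave with slopes $\pm\lambda$ and amplitude $\sigma/(100\sqrt d)$. Let $\phi'(x)$ be $\sigma/3+\lambda(x+1)$ clipped to $[0,\sigma/3]$.

A sample consists of $\beta$ and an independent phase $\varphi$. We take $\beta=\sigma$ with probability $2/3$ and $\beta=-\sigma$ otherwise, and $\varphi$ uniform over a period of $h'$. Define
\begin{equation*}
f(\omega;\xi)=\phi(x)+\Big(\beta-\frac\sigma3\Big)x+\mathbf{1}_{\{\beta<0\}}\sum_ih(\omega_i+\varphi).
\end{equation*}
The loss is $2\lambda$-smooth and has bounded gradients. Up to a constant, $F=\phi(x)$, which is bounded below. Each coordinate has variance at most $(8/9+10^{-4})\sigma^2/d$.

As before, we analyze the run with $\phi'\equiv\sigma/3$, which is the true run while $x\ge-1$. Constants in $\mathcal{O}(\cdot)$ below may depend on $D$ and the instance, but not on $\gamma$ or time.

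\emph{Which samples are uploaded.}
Stochastic gradients have norm at most $2\sigma$. At an upload, $\|b^{t+1}\|\le(1-\delta/2)\|b^t\|+2\gamma\sigma$, so messages and residuals have norm at most $4\gamma\sigma/\delta$. Before each upload, some coordinate has zero residual. Hence every message has norm at least $\gamma\sigma/(2\sqrt d)$.

A sample with $\beta>0$ never satisfies \eqref{eq:rule}. If $\beta<0$ and no coordinate has crossed a corner of the shifted wave since the last upload, the gradient difference has norm at least
\begin{equation*}
\frac{\lambda\gamma\sigma}{2\sqrt d}>\frac{4\sqrt A\,\gamma\sigma}\delta ,
\end{equation*}
so \eqref{eq:rule} holds. The phase is fresh and uniform, so a crossing has conditional probability $\mathcal{O}(\gamma)$. Outside an event of this probability, the next upload uses the first negative sample among the next $D-1$, or the $D$-th sample if there is none.

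\emph{Uphill drift.}
Let $G_j$, $p_j$, and $n_j$ be the gradient, the message, and the number of applications for the $j$-th upload. Condition on the past including that upload. The next uploaded sample is positive with probability $(2/3)^D+\mathcal{O}(\gamma)\le4/9+\mathcal{O}(\gamma)$. Therefore
\begin{equation*}
\E\langle\bv,G_{j+1}\rangle\le-\frac\sigma9+\frac\sigma{100}+\mathcal{O}(\gamma),\quad
\E n_j=\bar n+\mathcal{O}(\gamma),
\end{equation*}
where $\bar n:=\sum_{l=0}^{D-1}(2/3)^l\ge1$. Define
\begin{equation*}
\chi_j:=-\bar n\gamma\langle\bv,G_{j+1}\rangle-(n_j-\bar n)\langle\bv,p_j\rangle .
\end{equation*}
Then $|\chi_j|=\mathcal{O}(\gamma)$, and its conditional mean is at least $\gamma\sigma/20$ for small $\gamma$.

The sums $\sum_{j\le l}p_j$ and $\gamma\sum_{j\le l}G_j$ differ by a residual. So after $l$ messages have been fully applied,
\begin{equation*}
x=-\sum_{j\le l}n_j\langle\bv,p_j\rangle=\sum_{j\le l}\chi_j+\mathcal{O}(\gamma).
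\end{equation*}
Intermediate iterates differ from these by $\mathcal{O}(\gamma)$. By Lemma \ref{lem:ruin}, the probability that $x$ ever falls below $-1$ tends to zero as $\gamma\to0$. Once it is at most $1/10$, we have $\E\|\nabla F(\omega^t)\|^2\ge\frac9{10}\cdot\frac{\sigma^2}9$ for every $t$.

\section{Conclusion}
With predictable uploads and homogeneous objectives, the bias of lazy aggregation is governed by the noise in $k$ coordinates. In the regime of Corollary \ref{cor:rate}, the tuned worst-case error of SASG is of order $L\Delta/(\delta T)+\delta\sigma^2$, so the best message size shrinks as training gets longer.

Several questions remain. The exact constant in the limiting error per upload lies between $(D-1)^2/(4D)$ and $(D-1)/2$. We have not shown that the heterogeneity term in Theorem \ref{thm:upper} is tight. Theorem \ref{thm:floor} does not cover $k\le M$ or varying learning rates.

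\begin{thebibliography}{18}
\bibitem{stich18} S. U. Stich, J.-B. Cordonnier, and M. Jaggi, ``Sparsified SGD with memory,'' in \emph{NeurIPS}, 2018.
\bibitem{lag} T. Chen, G. B. Giannakis, T. Sun, and W. Yin, ``LAG: Lazily aggregated gradient for communication-efficient distributed learning,'' in \emph{NeurIPS}, 2018.
\bibitem{lasg} T. Chen, Y. Sun, and W. Yin, ``LASG: Lazily aggregated stochastic gradients for communication-efficient distributed learning,'' arXiv:2002.11360, 2020.
\bibitem{sasg} X. Deng, D. Li, T. Sun, and X. Lu, ``Communication-efficient distributed learning via sparse and adaptive stochastic gradient,'' arXiv:2112.04088, 2021.
\bibitem{karimireddy} S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi, ``Error feedback fixes SignSGD and other gradient compression schemes,'' in \emph{ICML}, 2019.
\bibitem{framework} S. U. Stich and S. P. Karimireddy, ``The error-feedback framework: Better rates for SGD with delayed gradients and compressed communication,'' arXiv:1909.05350, 2019.
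\bibitem{thomsen} D. Berg Thomsen, A. Taylor, and A. Dieuleveut, ``A tight theory of error feedback algorithms in distributed optimization,'' arXiv:2605.31594, 2026.
\bibitem{dgc} Y. Lin, S. Han, H. Mao, Y. Wang, and W. J. Dally, ``Deep gradient compression: Reducing the communication bandwidth for distributed training,'' in \emph{ICLR}, 2018.
\bibitem{huang} X. Huang, Y. Chen, W. Yin, and K. Yuan, ``Lower bounds and nearly optimal algorithms in distributed learning with communication compression,'' in \emph{NeurIPS}, 2022.
\bibitem{tyurin} A. Tyurin, ``Optimality in decentralized optimization under bandwidth constraints,'' arXiv:2603.20735, 2026.
\bibitem{chewi} S. Chewi, S. Bubeck, and A. Salim, ``On the complexity of finding stationary points of smooth functions in one dimension,'' in \emph{ALT}, 2023.
\bibitem{cada} T. Chen, Z. Guo, Y. Sun, and W. Yin, ``CADA: Communication-adaptive distributed Adam,'' arXiv:2012.15469, 2020.
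\bibitem{threepc} P. Richt\'arik, I. Sokolov, I. Fatkhullin, E. Gasanov, Z. Li, and E. Gorbunov, ``3PC: Three point compressors for communication-efficient distributed training and a better theory for lazy aggregation,'' arXiv:2202.00998, 2022.
\bibitem{lena} H. Shokri Ghadikolaei, S. U. Stich, and M. Jaggi, ``LENA: Communication-efficient distributed learning with self-triggered gradient uploads,'' in \emph{AISTATS}, 2021.
\bibitem{csgd} W. Li \emph{et al.}, ``Communication-censored distributed stochastic gradient descent,'' arXiv:1909.03631, 2019.
\bibitem{reddi} S. J. Reddi, S. Kale, and S. Kumar, ``On the convergence of Adam and beyond,'' in \emph{ICLR}, 2018.
\bibitem{cutkosky} A. Cutkosky and H. Mehta, ``Momentum improves normalized SGD,'' in \emph{ICML}, 2020.
\bibitem{kingman} J. F. C. Kingman, ``Some inequalities for the queue GI/G/1,'' \emph{Biometrika}, vol.~49, pp.~315--324, 1962.
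\end{thebibliography}

\end{document}
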